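\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, latexsym}

\def\bop{\noindent {\bf Proof.}$\;$ }
\def\eop{\hfill $\Box$ \vspace{0.4cm}}
\def\vt{\vartheta}
\def\P{{\rm P}}
\def\E{{\rm E}}
\def\cR{{\mathcal R}}
\def\cN{{\mathcal N}}
\def\bR{{\mathbb R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Optimal Lower Bounds on the Robustness of Deep ReLU Networks in Terms of the Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that a ReLU network keeps its label under a uniformly random perturbation of Euclidean length $r$. K\r{u}rkov\'a bounded it from below using the distance of the input from the boundary of its linear region. We replace this distance by the margin, the distance to the nearest input with a different label, and obtain the exact worst case. Among all networks with $d$ inputs, $n<d$ units and a given margin, of any depth and connectivity, the least robust one thresholds the $\ell_1$-norm of $n-1$ coordinates. This holds for every $r$. Consequently, the margin that guarantees a fixed level of robustness is $r(\sqrt{2n/\pi}+O(1))/\sqrt d$. Both this result and K\r{u}rkov\'a's theorem are cases of one bound, valid for networks of any size, in terms of the number of units that change sign near the input. The proof rests on a new inequality for two spherical caps in a convex cylinder.
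\end{abstract}

\section{Introduction}

A classifier can fail because its input was modified on purpose, or because it was corrupted by noise. Since the discovery of adversarial examples by Szegedy et al.\ \cite{szal14}, the first kind of failure has been measured by the {\em margin} $\delta(x)$, the distance from an input $x\in\bR^d$ to the inputs with another label. The second is measured by the {\em local robustness} $\cR(f,x,r)$, the probability that a random perturbation of length $r$ preserves the label $f(x)$. It is natural to ask how much robustness a given margin guarantees.

Linear classifiers tolerate noise of length of order $\sqrt d\,\delta(x)$ \cite{faal15}. So do classifiers whose decision boundaries have small curvature or are locally almost flat \cite{faal16,fral18}, but ReLU networks need not satisfy such assumptions. Probabilistic certificates for an individual network can be computed from its weights \cite{weal19}. A bound for all deep ReLU networks with $n$ units was given by K\r{u}rkov\'a \cite[Theorem 4.2]{vk26}:
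\begin{equation}
\cR(f,x,r)\ \ge\ 1-n\,e^{-\frac{a(x)^2d}{2r^2}}.
\label{eq:old}
\end{equation}
Here $a(x)$ is the distance from $x$ to the boundary of the polyhedron on which every unit is in the same state as at $x$ (see also \cite{cral19}). The proof is a union bound over $n$ spherical caps. For $3\le n\le d+1$, that step can now be made optimal by the theorem of Jin, Li, Tan and Wang \cite{jial26} that the regular simplex maximizes the measure of a union of $n$ equal caps; its Gaussian version is due to Mulgund \cite{mu26}. The resulting bound still depends on $a(x)$. This distance is small as soon as one hidden unit switches near $x$, and it can vanish while the margin is large.

In this paper, we allow units to switch. For $\xi$ uniform on the unit sphere of $\bR^d$, let
$$T_{0,d}(t):=\P[\,\xi_1\ge t\,],\qquad T_{k,d}(t):=\P\bigl[\,|\xi_1|+\dots+|\xi_k|\ge t\sqrt k\,\bigr]\quad(1\le k\le d).$$
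Our main result (Theorem~\ref{th:main}) says that if $a\le\delta(x)$ and at most $k\le\min\{n-1,d-2\}$ hidden units change sign within distance $a$ of $x$, then
$$\cR(f,x,r)\ \ge\ 1-(n-k)\,T_{k,d}(a/r).$$
The case $k=0$, $a=a(x)$ implies (\ref{eq:old}). The case $k=n-1$ puts no condition on the units and gives, for all networks with $n<d$,
$$\cR(f,x,r)\ \ge\ 1-T_{n-1,d}\bigl(\delta(x)/r\bigr).$$
This inequality is attained for all values of $n<d$, $\delta(x)$ and $r$. To our knowledge, even the asymptotic value $r\sqrt{2n/(\pi d)}$ of the resulting critical margin was not known. Counting linear regions gives $2\ln2$ in place of $2/\pi$, and projecting onto the span of the input weights gives $1$.

The proof uses the familiar fact that the linear regions of a ReLU network are the leaves of a binary tree of hyperplane cuts. We show that the cuts can be replaced, level by level, by mutually orthogonal ones without decreasing the probability of error. Each replacement is justified by an inequality for two caps, which we prove using the localization lemma of Lov\'asz and Simonovits \cite{losi93}.

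Section~\ref{sec:prel} fixes notation and states the localization lemma. Section~\ref{sec:prob} treats the case of a single cut. Section~\ref{sec:deep} passes to trees of cuts, derives the bounds for deep networks, and proves their optimality. Section~\ref{sec:disc} discusses the consequences and what remains open.

\section{Preliminaries}\label{sec:prel}

Let $\rho(t)=\max\{t,0\}$ be the {\em rectified linear function} and $\vt$ the {\em Heaviside function}, equal to $1$ for $t>0$ and to $0$ otherwise. A {\em ReLU network $\cN$ with $n$ units} is given by the functions
\begin{equation}
g_i(y)=v_i\cdot y+\sum_{j<i}w_{ij}\,\rho(g_j(y))+b_i,\qquad i=1,\dots,n,
\label{eq:N}
\end{equation}
where $v_i\in\bR^d$ and $w_{ij},b_i\in\bR$. The units $1,\dots,n-1$ are {\em hidden}, and the {\em input-output (I/O) function} is $f_{\cN}=\vt\circ g_n$. This covers every directed acyclic graph of connections. In particular, it covers the {\em layered} networks of \cite{vk26}, in which each layer receives inputs only from the preceding one. As there, $n$ includes the output unit.

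We write $\|\cdot\|$ for the Euclidean norm and $B_a(x)$ for the open ball of radius $a$ centered at $x$. The {\em margin} of $\cN$ at $x$ is
$$\delta(x):=\inf\{\|y-x\| \mid f_{\cN}(y)\ne f_{\cN}(x)\},$$
so $f_{\cN}$ is constant on $B_a(x)$ if and only if $a\le\delta(x)$. A hidden unit $i$ is {\em unstable} on $B_a(x)$ if $g_i$ takes both positive and negative values there.

Throughout, $d\ge2$, $\mu$ is the uniform probability on the unit sphere $S^{d-1}$, viewed as a measure on $\bR^d$, and $\xi$ has distribution $\mu$. The {\em local robustness} is
$$\cR(f_{\cN},x,r):=\P[\,f_{\cN}(x+r\xi)=f_{\cN}(x)\,].$$
For $u\in S^{d-1}$ and $t>0$, the {\em polar cap} $C(u,t):=\{y\in S^{d-1}\mid u\cdot y\ge t\}$ has measure
\begin{equation}
T_{0,d}(t)\le e^{-t^2d/2}
\label{eq:cap}
\end{equation}
(see \cite[Lemma 2.2]{ba97}). Hyperplanes have $\mu$-measure zero. We put
$$F_0(y):=y_1,\qquad F_k(y):=\frac{|y_1|+\dots+|y_k|}{\sqrt k}\quad(1\le k\le d),$$
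so that $T_{k,d}(t)=\mu\{F_k\ge t\}$. The function $F_k$ is the maximum of $2^k$ linear forms given by distinct unit vectors.

A function $h\ge0$ on an interval is {\em log-concave} if $h(\lambda z+(1-\lambda)z')\ge h(z)^\lambda h(z')^{1-\lambda}$ for all $z,z'$ and $0<\lambda<1$. We use the following localization lemma \cite{losi93}; see also \cite{kaal95}.

\begin{theorem}[Lov\'asz and Simonovits]\label{th:loc}
Let $\phi_1,\phi_2:\bR^m\to\bR$ be lower semicontinuous integrable functions with positive integrals. Then there exist $y,y'\in\bR^m$ and an affine function $l:[0,1]\to[0,\infty)$ such that
$$\int_0^1 l(s)^{m-1}\phi_i\bigl((1-s)y+sy'\bigr)\,ds>0,\qquad i=1,2.$$
\end{theorem}

\section{Probabilistic bound for a single cut}\label{sec:prob}

We start with the simplest nonlinear situation. One ReLU unit cuts a convex set $D$ into two parts, and in each part the misclassified perturbations lie in a polar cap. We show that at least as much error can be produced by a symmetric cut in a direction on which $D$ does not depend. The core of the argument is one-dimensional.

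\begin{lemma}\label{le:one}
Let $-1<z_-<z_+<1$, $\kappa>0$, and
$$A=\bigl\{z\in(-1,1)\mid \kappa(z_+-z)+\kappa^{-1}(z-z_-)\le2\sqrt{1-z^2}\,\bigr\}.$$
Let $\sigma$ be the measure on $(-1,1)$ with density $h(z)/\sqrt{1-z^2}$, where $h$ is bounded and log-concave. Then
$$\sigma\bigl([z_-,z_+]\cap A\bigr)\ \ge\ 2\min\bigl\{\sigma\bigl((-1,z_-)\setminus A\bigr),\ \sigma\bigl((z_+,1)\setminus A\bigr)\bigr\}.$$
\end{lemma}

\bop
We use the increasing substitution $z=(\tau^2-1)/(\tau^2+1)$, $\tau\in(0,\infty)$, and regard $A$ and $\sigma$ as a set and a measure on the $\tau$-axis. Let $\alpha<\beta$ correspond to $z_-<z_+$. Then
$$z_+-z=\frac{2(\beta^2-\tau^2)}{(1+\tau^2)(1+\beta^2)},\quad z-z_-=\frac{2(\tau^2-\alpha^2)}{(1+\tau^2)(1+\alpha^2)},\quad \sqrt{1-z^2}=\frac{2\tau}{1+\tau^2}.$$
With $c=\kappa\sqrt{(1+\alpha^2)/(1+\beta^2)}$, the inequality defining $A$ becomes
$$c(\beta^2-\tau^2)+c^{-1}(\tau^2-\alpha^2)\le2\tau\sqrt{(1+\alpha^2)(1+\beta^2)}.$$
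The square root is at least $\alpha+\beta$, and
$$c^2(\beta^2-\tau^2)+\tau^2-\alpha^2-2c\tau(\alpha+\beta)=(\tau-c\beta)^2-(c\tau+\alpha)^2.$$
Hence $A$ contains every $\tau>0$ with $|\tau-c\beta|\le c\tau+\alpha$. If $c\ge1$, this includes all $\tau>\beta$. If $c\beta\le\alpha$, it includes all $\tau<\alpha$. In both cases the minimum in the lemma is zero. So assume $\alpha/\beta<c<1$. Then $A\supset[\alpha',\beta']$, where
$$\alpha'=\frac{c\beta-\alpha}{1+c},\qquad \beta'=\frac{c\beta+\alpha}{1-c}.$$
These numbers satisfy $0<\alpha'<\beta'$, $\alpha'<\beta$, $\alpha<\beta'$, and
\begin{equation}
(\beta-\alpha)(\beta'-\alpha')=2(\alpha\beta+\alpha'\beta'),
\label{eq:id}
\end{equation}
since both sides equal $2(\beta-\alpha)(\alpha+c^2\beta)/(1-c^2)$.

Order the four endpoints as $\tau_1\le\tau_2<\tau_3\le\tau_4$, so that $\{\tau_1,\tau_2\}=\{\alpha,\alpha'\}$ and $\{\tau_3,\tau_4\}=\{\beta,\beta'\}$. Then
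\begin{equation}
[\alpha,\beta]\cap A\supset[\tau_2,\tau_3],\quad (0,\alpha)\setminus A\subset(0,\tau_1),\quad (\beta,\infty)\setminus A\subset(\tau_4,\infty).
\label{eq:incl}
\end{equation}
We claim that
\begin{equation}
(\tau_3-\tau_2)(\tau_4-\tau_1)\ge2(\tau_1\tau_4+\tau_2\tau_3).
\label{eq:four}
\end{equation}
If the intervals $[\alpha,\beta]$ and $[\alpha',\beta']$ are nested, this is (\ref{eq:id}). Otherwise they are $[\tau_1,\tau_3]$ and $[\tau_2,\tau_4]$ in some order. Passing from (\ref{eq:id}) to (\ref{eq:four}) then lowers the left side by $(\tau_2-\tau_1)(\tau_4-\tau_3)\ge0$ and the right side by twice this amount. This proves (\ref{eq:four}).

Put $s=\sqrt{\tau_1\tau_4}$ and let $\omega$ be the measure with density $s/(s^2+\tau^2)$. Both $(0,\tau_1)$ and $(\tau_4,\infty)$ have $\omega$-measure $\theta:=\arctan\sqrt{\tau_1/\tau_4}<\pi/4$. By (\ref{eq:four}),
$$\omega([\tau_2,\tau_3])=\arctan\frac{s(\tau_3-\tau_2)}{\tau_1\tau_4+\tau_2\tau_3}\ \ge\ \arctan\frac{2s}{\tau_4-\tau_1}=2\theta.$$
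As $dz/\sqrt{1-z^2}=2\,d\tau/(1+\tau^2)$, the density of $\sigma$ with respect to $\omega$ is
$$\chi=h(z)\,\frac{s^2(1-z)+(1+z)}{s}.$$
This is a log-concave function of $z$. So its value at any point lying between two others is at least the smaller of its values at those two. Let $m$ be the infimum of $\chi$ over $[\tau_2,\tau_3]$. It follows that $\chi\le m$ on at least one of the intervals $(0,\tau_1)$, $(\tau_4,\infty)$. That interval has $\sigma$-measure at most $m\theta$, while $\sigma([\tau_2,\tau_3])\ge2m\theta$. The lemma follows from (\ref{eq:incl}).
\eop

\begin{theorem}\label{th:two}
Let $d\ge3$, $t>0$, and let $e,u,v\in S^{d-1}$ with $u,v$ orthogonal to $e$. Let $D\subset\bR^d$ be a convex Borel set with $D+\bR e=D$. Then there exists $w\in S^{d-1}$ such that
$$\mu\bigl(D\cap(C(u,t)\cup C(v,t))\bigr)\ \le\ 2\,\mu\bigl(D\cap\{y\mid e\cdot y\ge0\}\cap C(w,t)\bigr).$$
\end{theorem}

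\bop
Identify $e^\perp$ with $\bR^{d-1}$. Let $B$ be its open unit ball, $D_0=D\cap B$, and $\gamma(y)=\sqrt{1-\|y\|^2}$. The two open hemispheres are parameterized by $y\pm\gamma(y)e$, $y\in B$. The projection $\nu$ of $\mu$ to $B$ has density proportional to $1/\gamma$.

Put $p(y)=t-u\cdot y$, $q(y)=t-v\cdot y$, and $\Delta=\|u-v\|$. For $\lambda\in[0,1]$, the vector
$$w_\lambda=\lambda u+(1-\lambda)v+\sqrt{\lambda(1-\lambda)}\,\Delta\,e$$
has unit length. Define the following subsets of $B$:
$$U=\{p<0\}\cup\{q<0\},\qquad A_\lambda=\bigl\{\lambda p+(1-\lambda)q\le\sqrt{\lambda(1-\lambda)}\,\Delta\,\gamma\bigr\},$$
$$R_\lambda=\{p<0\}\setminus A_\lambda,\qquad L_\lambda=\{q<0\}\setminus A_\lambda,\qquad M_\lambda=A_\lambda\setminus U.$$
For $w=w_\lambda$, the asserted inequality reads $\nu(D_0\cap U)\le\nu(D_0\cap A_\lambda)$. Since $U\setminus A_\lambda=R_\lambda\cup L_\lambda$, it suffices to find $\lambda$ with
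\begin{equation}
\nu(D_0\cap R_\lambda)+\nu(D_0\cap L_\lambda)\le\nu(D_0\cap M_\lambda).
\label{eq:goal}
\end{equation}

The two terms on the left are continuous in $\lambda$ by dominated convergence, because $w_\lambda$ is continuous and boundaries of caps are null sets. Moreover, $R_1=L_0=\emptyset$. So we can fix $\lambda$ for which the two terms are equal. We drop the index $\lambda$ from $R,L,M$ and suppose that (\ref{eq:goal}) fails. Then both terms are positive, so $0<\lambda<1$, and
$$2\nu(D_0\cap R)>\nu(D_0\cap M),\qquad 2\nu(D_0\cap L)>\nu(D_0\cap M).$$
The boundary of a convex set is Lebesgue null. Hence these inequalities persist when $D_0$ is replaced by the compact convex set $K=\overline{D_0}\cap(1-\varepsilon)\overline B$ for a small $\varepsilon>0$. The sets $R,L$ are open and $K\cap M$ is compact. Thus the functions
$$\phi_1=\frac{2\cdot{\bf 1}_{R\cap{\rm int}K}-{\bf 1}_{M\cap K}}{\gamma},\qquad \phi_2=\frac{2\cdot{\bf 1}_{L\cap{\rm int}K}-{\bf 1}_{M\cap K}}{\gamma},$$
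extended by zero outside $K$, are bounded and lower semicontinuous, and have positive integrals. Theorem~\ref{th:loc} provides a segment and a weight $l^{d-2}$ for which both integrals remain positive. In particular, the segment meets both $R$ and $L$.

Outside $A_\lambda$ we have $\lambda p+(1-\lambda)q>0$. So $p<0<q$ on $R$ and $q<0<p$ on $L$, and the segment is not a point. Its line meets $B$ in a chord
$$\{y_0+\eta z\,y_1\mid -1<z<1\},\qquad y_0\perp y_1,\quad \|y_1\|=1,\quad \eta=\sqrt{1-\|y_0\|^2},$$
on which $\gamma=\eta\sqrt{1-z^2}$. Identify the chord with $(-1,1)$. Let $h$ equal the weight $l^{d-2}$ on the part of the segment lying in $K$, and zero elsewhere. Then $h$ is bounded and log-concave, and the measure $\sigma$ with density $h(z)/\sqrt{1-z^2}$ satisfies
\begin{equation}
2\sigma(R)>\sigma(M),\qquad 2\sigma(L)>\sigma(M).
\label{eq:needle}
\end{equation}

Choose points $z_L\in L$ and $z_R\in R$, and orient the chord so that $z_L<z_R$. The signs of $p$ and $q$ at these points show that
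$$p=p_0(z_+-z),\qquad q=q_0(z-z_-),\qquad\mbox{with } p_0,q_0>0 \mbox{ and } z_\pm\in(z_L,z_R).$$
The affine function $\lambda p+(1-\lambda)q$ is positive at $z_L$ and $z_R$, hence also at $z_+$. This gives $z_-<z_+$. Since $q(y)-p(y)=(u-v)\cdot y$, comparing slopes gives
$$\eta\Delta\ \ge\ p_0+q_0\ \ge\ 2\sqrt{p_0q_0}.$$
Divide the inequality defining $A_\lambda$ by $\sqrt{\lambda(1-\lambda)p_0q_0}$. We see that on the chord, $A_\lambda$ contains the set $A$ of Lemma~\ref{le:one} with $\kappa=\sqrt{\lambda p_0/((1-\lambda)q_0)}$. Therefore, on the chord,
$$M\supset[z_-,z_+]\cap A,\qquad L\subset(-1,z_-)\setminus A,\qquad R\subset(z_+,1)\setminus A.$$
Lemma~\ref{le:one} gives $\sigma(M)\ge2\min\{\sigma(L),\sigma(R)\}$, which contradicts (\ref{eq:needle}).
\eop

Theorem~\ref{th:two} replaces two caps by one at the price of an additional half-space constraint. The new constraint keeps the set convex, so the theorem can be applied repeatedly.

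\section{Robustness of deep ReLU networks}\label{sec:deep}

We first prove a geometric statement that does not involve networks. A {\em tree partition of depth $k$} is constructed as follows. The only set of level $0$ is $\bR^d$. Each set $D$ of level $j<k$ is split, by its own affine function $\ell_D$, into two sets of level $j+1$:
$$D^+=D\cap\{\ell_D>0\},\qquad D^-=D\cap\{\ell_D\le0\}.$$
The sets are indexed by the nodes of a binary tree; constant functions and empty sets are allowed. The $2^k$ sets of level $k$ are the {\em cells}.

\begin{theorem}\label{th:tree}
Let $0\le k\le d-2$ and $t>0$. Let $X\subset\bR^d$ be a Borel set disjoint from $B_t(0)$ whose intersection with every cell of some tree partition of depth $k$ is convex. Then $\mu(X)\le T_{k,d}(t)$.
\end{theorem}

\bop
For each cell $D$, a hyperplane separates the convex set $X\cap D$ from $B_t(0)$. So there is $u_D\in S^{d-1}$ with
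\begin{equation}
X\cap D\cap S^{d-1}\subset C(u_D,t).
\label{eq:sep}
\end{equation}
This settles the case $k=0$. Let $k\ge1$.

{\em Step 1: making the cuts orthogonal.}
For a set $D$ of level $j$, let $V(D)$ be the span of the gradients of the $j$ affine functions on the path leading to $D$. Then $\dim V(D)\le j$, and membership in $D$ depends only on the orthogonal projection onto $V(D)$. Put $m=k-j$, choose orthonormal vectors $e_1,\dots,e_m\in V(D)^\perp$, and define
$$\Psi(D)=2^m\sup_{u\in S^{d-1}}\mu\bigl(D\cap\{y\mid e_1\cdot y\ge0,\dots,e_m\cdot y\ge0\}\cap C(u,t)\bigr).$$
The value does not depend on the choice of the $e_i$. Indeed, any two choices are related by an orthogonal map that fixes $V(D)$ pointwise, and such a map preserves $D$ and $\mu$. We claim that for $j<k$,
\begin{equation}
\Psi(D^+)+\Psi(D^-)\le\Psi(D).
\label{eq:psi}
\end{equation}

Since $V(D^+)=V(D^-)\supset V(D)$, we can use the same vectors $e_1,\dots,e_{m-1}$ for $D^+$ and $D^-$, and they are orthogonal to $V(D)$. Let $O=\{y\mid e_i\cdot y\ge0,\ i=1,\dots,m-1\}$, and take any $u,v\in S^{d-1}$. The space spanned by $V(D)$, $e_1,\dots,e_{m-1}$, $u$ and $v$ has dimension at most $j+m+1=k+1<d$. Choose a unit vector $e_m$ orthogonal to it. Theorem~\ref{th:two}, applied to $D\cap O$ and $e=e_m$, gives $w$ with
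\begin{align*}
\mu(D^+\cap O\cap C(u,t))+\mu(D^-\cap O\cap C(v,t))
&\le\mu\bigl(D\cap O\cap(C(u,t)\cup C(v,t))\bigr)\\
&\le2\mu\bigl(D\cap O\cap\{e_m\cdot y\ge0\}\cap C(w,t)\bigr)\\
&\le2^{1-m}\Psi(D).
\end{align*}
Taking suprema over $u$ and $v$ proves (\ref{eq:psi}).

By (\ref{eq:sep}), $\mu(X\cap D)\le\Psi(D)$ for every cell. Summing (\ref{eq:psi}) over the tree gives $\mu(X)\le\Psi(\bR^d)$. At the root, take the $e_i$ to be the first $k$ coordinate vectors. The invariance of $\mu$ under changes of signs gives
\begin{equation}
\Psi(\bR^d)=\sup_{u\in S^{d-1}}\P\Bigl[\,\sum_{i\le k}u_i|\xi_i|+\sum_{i>k}u_i\xi_i\ge t\Bigr].
\label{eq:root}
\end{equation}

{\em Step 2: making the weights equal.}
This step is elementary; comparisons of this kind for independent variables appear in \cite{yu11}. In (\ref{eq:root}) we may assume that $u_1,\dots,u_k\ge0$ and, after a rotation of the last $d-k$ coordinates, that $u_i=0$ for $i>k+1$. Conditionally on the other coordinates, any two coordinates of $\xi$ are uniformly distributed on a circle centered at the origin.

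Condition first on all coordinates except $\xi_1,\xi_{k+1}$. The event in (\ref{eq:root}) becomes $u_1|\xi_1|+u_{k+1}\xi_{k+1}\ge\tau$ for some $\tau\in\bR$. Let $s=(u_1^2+u_{k+1}^2)^{1/2}$. If $\tau>0$, the event is a union of two arcs congruent to $\{s\xi_1\ge\tau\}$, whereas $\{s|\xi_1|\ge\tau\}$ is a disjoint union of two such arcs. If $\tau\le0$, then $\{s|\xi_1|\ge\tau\}$ is the whole circle. So replacing $(u_1,u_{k+1})$ by $(s,0)$ does not decrease the probability.

Now $u_1^2+\dots+u_k^2=1$. If these weights are not all equal, choose $i,j\le k$ with $u_i^2>1/k>u_j^2$, and write $(u_i,u_j)=s(\cos\theta,\sin\theta)$ with $0\le\theta<\pi/4$. Condition on all coordinates except $\xi_i,\xi_j$. The polar angle $\varphi$ of $(|\xi_i|,|\xi_j|)$ is uniform on $[0,\pi/2]$. The event has the form $|\varphi-\theta|\le\beta$, where $\beta\in\bR$ does not depend on $\theta$. Its probability does not decrease as $\theta$ grows towards $\pi/4$. Increase $\theta$ until $u_i^2$ or $u_j^2$ equals $1/k$, which happens no later than at $\pi/4$. After at most $k$ such moves all weights equal $1/\sqrt k$. Hence $\Psi(\bR^d)=T_{k,d}(t)$.
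\eop

Equality holds in Theorem~\ref{th:tree} for $X=\{F_k\ge t\}$ and the partition by the signs of the first $k$ coordinates. We now apply the theorem to the tree generated by the unstable units of a network.

\begin{theorem}\label{th:main}
Let $\cN$ be a ReLU network with $d$ inputs and $n$ units, $x\in\bR^d$, and $0<a\le\delta(x)$. Suppose that at most $k$ hidden units are unstable on $B_a(x)$, where $0\le k\le\min\{n-1,d-2\}$. Then for every $r>0$,
\begin{equation}
\cR(f_{\cN},x,r)\ \ge\ 1-(n-k)\,T_{k,d}(a/r).
\label{eq:main}
\end{equation}
In particular, every network with $n<d$ units and $\delta(x)\ge a$ satisfies
\begin{equation}
\cR(f_{\cN},x,r)\ \ge\ 1-T_{n-1,d}(a/r).
\label{eq:margin}
\end{equation}
\end{theorem}

\bop
After translating and rescaling the input, we may assume that $x=0$ and $r=1$, and that the ball is $B=B_t(0)$ with $t=a/r$. Fix a set $J=\{j_1<\dots<j_k\}$ of hidden units containing all the unstable ones.

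For each hidden unit $i\notin J$, choose a half-line $I_i=[0,\infty)$ or $I_i=(-\infty,0]$ containing $g_i(B)$. Let $\psi_i$ be the identity in the first case and the zero function in the second, so that $\psi_i=\rho$ on $I_i$. For $i\in J$, let $\psi_i=\rho$. For the output unit, let $I_n$ be the half-line $\vt^{-1}(f_{\cN}(0))$; it contains $g_n(B)$. Define
$$\tilde g_i(y)=v_i\cdot y+\sum_{j<i}w_{ij}\,\psi_j(\tilde g_j(y))+b_i,\qquad i=1,\dots,n,$$
and, for each of the $n-k$ units $i\notin J$, put $X_i=\{y\mid\tilde g_i(y)\notin I_i\}$.

By induction on $i$, we have $\tilde g_i=g_i$ on $B$, so each $X_i$ is disjoint from $B$. If $y$ lies in none of the sets $X_i$, then $\psi_j(\tilde g_j(y))=\rho(\tilde g_j(y))$ for all hidden $j$. Induction then gives $\tilde g_i(y)=g_i(y)$ for all $i$, and hence $f_{\cN}(y)=f_{\cN}(0)$. Therefore
$$1-\cR(f_{\cN},0,1)\le\sum_{i\notin J}\mu(X_i).$$

We construct a tree partition of depth $k$ such that on each set of level $l$, each of $\tilde g_{j_1},\dots,\tilde g_{j_l}$ is either positive throughout or nonpositive throughout. On a set of level $l<k$, all units preceding $j_{l+1}$ then act linearly. So $\tilde g_{j_{l+1}}$ coincides there with an affine function, which we use for the next split. On each cell, every $\tilde g_i$ coincides with an affine function. As the complement of $I_i$ is a half-line, $X_i$ meets each cell in a convex set. Theorem~\ref{th:tree} gives $\mu(X_i)\le T_{k,d}(t)$, which proves (\ref{eq:main}). The case $k=n-1$ is (\ref{eq:margin}).
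\eop

No unit is unstable on the ball of radius $a(x)$ from (\ref{eq:old}), and $a(x)\le\delta(x)$. So (\ref{eq:main}) with $k=0$, together with (\ref{eq:cap}), gives (\ref{eq:old}). Theorem~\ref{th:main} allows the ball to grow past the boundaries of linear regions. To apply it, one needs only a lower bound on the margin and an upper bound on the number of unstable units.

As the theorem holds for every $r$, it can be integrated over the length of any rotation-invariant noise. For isotropic Gaussian noise, the condition $k\le d-2$ can then be met by adding inputs that the network ignores. For spherical noise and any $k\le n-1$, using (\ref{eq:sep}) in place of Theorem~\ref{th:tree} gives the weaker bound
\begin{equation}
\cR(f_{\cN},x,r)\ \ge\ 1-(n-k)\,2^k\,T_{0,d}(a/r).
\label{eq:crude}
\end{equation}

The next theorem shows that (\ref{eq:margin}) is exact and that the factor $n-k$ in (\ref{eq:main}) cannot be reduced.

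\begin{theorem}\label{th:sharp}
Let $x\in\bR^d$ and $a,r>0$.\\
(i) For $1\le n<d$, the minimum of $\cR(f_{\cN},x,r)$ over all ReLU networks with $n$ units and $\delta(x)\ge a$ equals $1-T_{n-1,d}(a/r)$. It is attained by $f_{\cN}(y)=\vt(F_{n-1}(y-x)-a)$.\\
(ii) For every $n$ and $0\le k\le\min\{n-1,d-2\}$, there is $t_0<1$ such that for $t_0<a/r<1$, the infimum of $\cR(f_{\cN},x,r)$ over the networks satisfying the hypotheses of Theorem~\ref{th:main} equals $1-(n-k)T_{k,d}(a/r)$.
\end{theorem}

\bop
The lower bounds are given by Theorem~\ref{th:main}. Let $x=0$. As $|y_i|=2\rho(y_i)-y_i$, the function $F_k$ is a linear combination of the inputs and of the $k$ hidden units $\rho(y_1),\dots,\rho(y_k)$.

(i) The function $\vt(F_{n-1}-a)$ is computed with $n$ units. Its margin is $a$, because the maximum of $F_{n-1}$ on $S^{d-1}$ is $1$. Its robustness is $\mu\{F_{n-1}\le a/r\}=1-T_{n-1,d}(a/r)$.

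(ii) Let $m=n-k$. Choose distinct $\theta_1,\dots,\theta_m\in[0,\pi/2)$, and put
$$G_j(y)=F_k(y)\cos\theta_j+y_d\sin\theta_j-a,\qquad f_\Lambda=\vt\Bigl(G_1+\Lambda\sum_{j=2}^m\rho(G_j)\Bigr),\quad\Lambda>0.$$
The function $f_\Lambda$ is computed with $k+(m-1)+1=n$ units. Each $G_j+a$ is the maximum of $2^k$ linear forms given by unit vectors, and all these $m2^k$ vectors are distinct. Thus $G_j<0$ on $B_a(0)$. So $f_\Lambda=0$ there, and only the $k$ units $\rho(y_i)$ are unstable. As $\Lambda\to\infty$, the set $\{f_\Lambda=1\}$ increases to $\bigcup_j\{G_j>0\}$. For $a/r$ close to $1$, the $m2^k$ corresponding caps are disjoint. The probability of error then tends to $m2^kT_{0,d}(a/r)=m\,T_{k,d}(a/r)$.
\eop

The network in (i) has one hidden layer and direct connections from the inputs to the output. On any bounded set, these connections can be replaced by one further hidden unit with a large bias. So for layered networks with $2\le n<d$ units, the minimal robustness lies between $1-T_{n-1,d}(a/r)$ and $1-T_{n-2,d}(a/r)$.

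Standard estimates of $T_{k,d}$ make the dependence on $k$ and $d$ explicit.

\begin{corollary}\label{co:explicit}
Let $s>0$.\\
(i) Under the hypotheses of Theorem~\ref{th:main}, if $a\ge r\,(\sqrt{2k/\pi}+s)/\sqrt{d-1}$, then
$$\cR(f_{\cN},x,r)\ge1-(n-k)\,e^{-s^2/2}.$$
(ii) If $1\le k\le d$ and $0<a\le r\,(\sqrt{2k/\pi}-s)/\sqrt d$, then the network $\vt(F_k(y-x)-a)$, which has $k+1$ units and margin $a$ at $x$, has robustness at most $(1-2/\pi)/s^2$.
\end{corollary}

\bop
Write a standard Gaussian vector in $\bR^d$ as $Z=\|Z\|\xi$, with $\|Z\|$ independent of $\xi$, and let $c_d=\E\|Z\|$. We have $\E\|Z\|^2=d$, and ${\rm Var}\,\|Z\|\le1$ by the Gaussian Poincar\'e inequality. So $\sqrt{d-1}\le c_d\le\sqrt d$.

(i) For $\beta\ge0$,
$$\E e^{\beta|Z_1|}=2e^{\beta^2/2}\,\P[Z_1\le\beta]\le e^{\beta^2/2}\bigl(1+\beta\sqrt{2/\pi}\bigr).$$
Jensen's inequality with respect to $\|Z\|$, followed by this bound with $\beta=s/\sqrt k$, gives
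$$\E e^{s\,c_dF_k(\xi)}\le\E e^{sF_k(Z)}\le e^{s^2/2+s\sqrt{2k/\pi}}.$$
This also holds for $k=0$. As $c_d\,a/r\ge\sqrt{2k/\pi}+s$, Markov's inequality yields $T_{k,d}(a/r)\le e^{-s^2/2}$.

(ii) We have $\E F_k(\xi)=\sqrt{2k/\pi}/c_d\ge\sqrt{2k/(\pi d)}$ and $\E F_k(\xi)^2=(1+2(k-1)/\pi)/d$. Hence ${\rm Var}\,F_k(\xi)\le(1-2/\pi)/d$. As $a/r\le\E F_k(\xi)-s/\sqrt d$, the claim follows from Chebyshev's inequality.
\eop

Take $k=n-1$ with $n<d$. The smallest margin that guarantees a prescribed robustness in $(0,1)$ for all networks with $n$ units is then
\begin{equation}
\frac{r}{\sqrt d}\Bigl(\sqrt{\frac{2n}{\pi}}+O(1)\Bigr),
\label{eq:crit}
\end{equation}
where the $O(1)$ term is bounded in terms of the prescribed robustness only. By the remark after Theorem~\ref{th:sharp}, the same formula holds for layered networks.

When $n$ is close to $d$, the margin (\ref{eq:crit}) is already about $0.8\,r$, and a margin larger than $r$ always suffices. For still larger networks, the critical margin approaches $r$ exponentially fast in $n/d$. We include this complement because it shows how little can be gained over (\ref{eq:crude}) in that range. Its construction is the folding of Ben-Tal and Nemirovski \cite{bene01}; folding networks for Euclidean balls also appear in \cite{anal17}.

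\begin{proposition}\label{pr:large}
Let $x\in\bR^d$, $r>0$, $0<t<1$, and $N=\frac{d-1}{2}\log_2\frac1{1-t^2}$. Every ReLU network with $n$ units and $\delta(x)\ge tr$ satisfies $\cR(f_{\cN},x,r)\ge1-2^{\,n-1-N}$. Some ReLU network with at most $N+4d$ units has $\delta(x)\ge tr$ and $\cR(f_{\cN},x,r)=0$.
\end{proposition}

\bop
The cap $C(u,t)$ is part of the boundary of its convex hull, which lies in the closed ball of radius $\sqrt{1-t^2}$ centered at $tu$. Surface area is monotone on convex bodies, so $T_{0,d}(t)\le(1-t^2)^{(d-1)/2}=2^{-N}$. The first claim follows from (\ref{eq:crude}) with $k=n-1$.

For the second, let $x=0$. Given $(p_0,q_0)\in\bR^2$, let $(p_i,q_i)$ be the rotation of $(p_{i-1},|q_{i-1}|)$ by the angle $-\pi/2^i$. Each step uses one ReLU unit and preserves the norm. By induction, the polar angle of $(p_i,q_i)$ lies in $[-\pi/2^i,\pi/2^i]$. So a {\em gate} with $i$ units outputs a number $p_i$ between $\cos(\pi/2^i)\|(p_0,q_0)\|$ and $\|(p_0,q_0)\|$.

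Let $m=\lceil N/(d-1)\rceil$, so that $4^{-m}\le1-t^2$. Start from the $d$ coordinates of $y$. In round $j=1,2,\dots$, group the current numbers into pairs, leaving at most one unpaired, and replace each pair by the output of a gate with $m+1+j$ units. Let $G(y)\ge0$ be the last remaining number. Following the sum of squares through the rounds, we get for $y\ne0$
$$1\ \ge\ \frac{G(y)^2}{\|y\|^2}\ \ge\ \prod_{j\ge1}\cos^2\frac{\pi}{2^{m+1+j}}\ \ge\ 1-\frac{\pi^2}{12}\,4^{-m}\ >\ t^2.$$
Hence $\vt(G-tr)$ equals $0$ on $B_{tr}(0)$ and $1$ on the sphere of radius $r$. There are $d-1$ gates, of which $\lceil d/2^{j-1}\rceil-1\le(d-1)2^{1-j}$ belong to round $j$ or later. So the number of hidden units is at most $(d-1)(m+1)+2(d-1)\le N+4(d-1)$.
\eop

\section{Conclusion}\label{sec:disc}

We bounded the local robustness of a ReLU network using any ball on which its label is constant, together with the number $k\le d-2$ of units that change sign in that ball. Corollary~\ref{co:explicit} separates the roles of the two kinds of units. The probability of error is at most $\varepsilon$ once the radius of the ball reaches
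$$\frac{r}{\sqrt{d-1}}\Bigl(\sqrt{\frac{2k}{\pi}}+\sqrt{2\ln\frac{n-k}{\varepsilon}}\Bigr).$$
The logarithmic dependence on network size found in \cite{vk26} thus extends to all units that keep their sign. It does not extend to the others. Measured from the boundary between the classes, the zone of vulnerable inputs has worst-case width (\ref{eq:crit}), which grows as the square root of the number of units. For $n<d$, depth does not make this worst case any worse, since the exact minimizer has one hidden layer.

Three questions remain open. For $n\ge d$ we have not determined the exact minimal robustness; Proposition~\ref{pr:large} locates the critical number of units only up to an additive $O(d)$. For layered networks, our answer is exact only up to one unit. Finally, for $k<n-1$ the bound (\ref{eq:main}) is exact for small caps but ignores overlaps between the sets $X_i$. For $k=0$ and $n\le d+1$ these overlaps are handled by \cite{jial26}, and it would be interesting to combine that result with Theorem~\ref{th:tree}.

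\end{document}
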